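# Real Dirac Spectra at Finite Density: How Far Does Mean Field Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian chiral random matrix model at real chemical potential $\mu$, the quenched eigenvalues fill a two-dimensional region where the $1/N$ expansion fails. We show that for $0<\mu^2<1/8$ this region can be removed without changing any partition function. There is an integration contour on which the Dirac spectrum is real and the average phase is $1-O(e^{-cN})$, for every fixed number of flavors and fixed mass $m>0$. On this contour the resolvent obeys Pastur's equation at large $N$ and chiral symmetry is broken. The two-point function has a finite, macroscopically universal limit at every nonreal point. The value $1/8$ cannot be improved. For $\mu^2>1/8$, every eigenvalue weight with exponential tails that reproduces all the partition functions, and is supported in a sufficiently thin strip around the real axis, has average phase at most $e^{-cN^2}$.

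---

**1.** The partition function of quarks at finite chemical potential is the integral of a holomorphic function of the gauge field. It does not change when the contour of integration is moved. The quenched Dirac spectrum and the average phase of the weight do change. It is therefore natural to ask which difficulties of the quenched theory survive a change of contour.

The usual testing ground is Stephanov's random matrix model [1]. Janik, Nowak, Papp and Zahed [2] observed that its planar resolvent has a real cut, and so suggests a chiral condensate, up to $\mu^2=1/8$. They then showed that the quenched ensemble does not follow this mean-field solution. Its two-point function, which they related to the resolvent in the manner of Brézin and Zee [3], diverges on the boundary of islands surrounding the cut. The eigenvalues fill these islands for every $\mu\neq0$. A rigorous theory of the limiting spectra of such Gaussian matrices has been given recently in [4].

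When the quark mass lies in an island, the average phase vanishes at large $N$ [5]. Complex Langevin dynamics fails in this model [6]. Optimized contours improve the phase numerically, but it remains exponentially small [7]. General bounds on what a contour can achieve are discussed in [8]. In a different, two-matrix model, Bloch obtained positive weights by summing over orbits of the gauge field [9], and we use an orbit average as well. Two mathematical results point toward positivity at small $\mu$. Small analytic perturbations of the semicircle's $R$-transform still define probability measures [10], and the unitary integral that appears below has no zeros when its argument is small [11]. Neither result controls the total negative weight or locates a threshold.

In this letter we prove that the mean-field solution of [2] is realized on a suitable contour for all $\mu^2<1/8$. For $\mu^2>1/8$ a real spectrum costs a factor $e^{cN^2}$ in the phase. Section 2 recalls the model and Pastur's equation, and section 3 states the results. In sections 4 and 5 we prove positivity below the threshold. In section 6 we compute the two-point function. The lower bound is derived in section 7 and the contour is built in section 8. Section 9 contains our conclusions.

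**2.** Let $R$ be a complex $N\times N$ matrix with the probability law $d\gamma\propto e^{-N\,{\rm Tr}RR^\dagger}dR$, and write $\langle\cdots\rangle$ for its averages. The operator of [2] is

$$
{\bf M}=\begin{pmatrix}0&-iX\\ iY&0\end{pmatrix},\qquad X=R+i\mu,\quad Y=R^\dagger+i\mu . \tag{1}
$$

Its eigenvalues are $\pm\lambda_i$, where the $x_i=\lambda_i^2$ are the eigenvalues of $XY$. We take $\mu>0$ and put $\alpha=\mu^2$. Positive constants $c,C$ never depend on $N$.

The resolvent is ${\rm Tr}(z-{\bf M})^{-1}=2Nz\,g_N(z^2)$, where $g_N(\zeta)=N^{-1}\sum_i(\zeta-x_i)^{-1}$. With ${\bf G}=zg(z^2)$, Pastur's equation in [2] reads

$$
{\cal P}(\zeta,g)\equiv\zeta g(1-g)^2+(1+\alpha)g-1=0 . \tag{2}
$$

Equivalently $\zeta=\chi(g)$, where

$$
\chi(t)=\frac1t+\frac1{1-t}-\frac{\alpha}{(1-t)^2}.
$$

The zeros of $\chi'$ solve $2(1+\alpha)t^2-3t+1=0$, whose discriminant is $1-8\alpha$.

For the rest of this section let $\alpha<1/8$. The zeros then satisfy $0<t_1<2/3<t_2<1$. On $(0,1)$ the function $\chi$ falls from $+\infty$ to $a=\chi(t_1)>0$, rises to $b=\chi(t_2)$, and falls to $-\infty$. It maps each of $(-\infty,0)$ and $(1,\infty)$ onto $(-\infty,0)$. Explicitly,

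$$
a,\,b=\frac{1+20\alpha-8\alpha^2\mp(1-8\alpha)^{3/2}}{8\alpha}.
$$

The three roots of (2) are analytic and nonreal in the upper half-plane, and their sum is $2$. We label them by $g_1<g_2<g_3$ on $(a,b)$. Their other boundary values are as follows.

- On $(-\infty,0)$ all three are real.
- On $(0,a)$ we have $g_2=\bar g_1$, while $g_3>2/3$ is real and decreasing.
- On $(b,\infty)$ we have $g_3=\bar g_2$, while $g_1<2/3$ is real.

Hence

$$
{\rm Re}(g_3-g_2)>0\ \text{ on }(0,b),\qquad {\rm Re}(g_2-g_1)>0\ \text{ on }(a,\infty). \tag{3}
$$

At infinity $g_1\sim1/\zeta$, and the other two roots are $1\pm\sqrt{-\alpha/\zeta}+O(1/\zeta)$.

The root $g\equiv g_1$ has negative imaginary part in the upper half-plane. It is therefore of the form $\int(\zeta-y)^{-1}d\nu(y)$, with $\nu$ a probability measure whose support is $[0,a]$. The density of $\nu$ is continuous on $(0,a]$ and behaves as $\sqrt{1+\alpha}/(\pi\sqrt y)$ at $0$. The corresponding density of the $\pm\lambda_i$ is $\sqrt{1+\mu^2}/\pi$ at the origin, which gives the mean-field condensate.

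We shall also use

$$
f_x(t)=xt+\log\frac{1-t}{t}+\frac{\alpha}{1-t}-1-\alpha,\qquad f_x'(t)=x-\chi(t).
$$

Since $\frac{d}{dx}f_x(g_j(x))=g_j(x)$, comparison at infinity gives

$$
U(x)\equiv\int\log|x-y|\,d\nu(y)={\rm Re}f_x(g_1(x)).
$$

The potential $U$ is uniformly continuous on $\mathbb C$. For $x>0$ put $V(x)={\rm Re}f_x(g_2(x))$. By (3),

$$
V=U\ \text{ on }(0,a],\qquad (V-U)'>0\ \text{ on }(a,\infty),\qquad (V-U)'\to1\ \text{ at }\infty. \tag{4}
$$

**3.** We call a complex measure $\tau$ on the eigenvalues $\lambda\in\mathbb C^N$ a *representation* of the model if $\int e^{\epsilon|\lambda|}d|\tau|<\infty$ for some $\epsilon>0$, and

$$
\int\prod_{f}\prod_i(z_f^2-\lambda_i^2)\,d\tau=\Big\langle\prod_f\det(z_f-{\bf M})\Big\rangle \tag{5}
$$

for any number of flavors, including none, and all $z_f$. Equivalently, $\tau$ gives the correct average to every symmetric polynomial in the $x_i$. The eigenvalue law of (1) is one example. Any contour deformation that preserves polynomial averages and has such tails gives another.

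For $n\ge0$ flavors of mass $m>0$, the quark weight is $D=\prod_ih(x_i)$ with $h(x)=(m^2+x)^n$. The *average phase* of $\tau$ is

$$
\Big|\int D\,d\tau\Big|\Big/\int|D|\,d|\tau| .
$$

For $n=0$ it is the inverse of the total variation $\|\tau\|$.

A real spectrum is obtained by shifting the contour to $Y=X^\dagger$, as in [6,7]. For every polynomial $S$,

$$
\langle S(X,Y)\rangle=e^{\alpha N^2}\int S(X,X^\dagger)\,e^{iN\mu{\rm Tr}(X+X^\dagger)}d\gamma(X).
$$

Indeed, both sides are entire in $\mu$, and they agree for imaginary $\mu$ by a real translation. Averaging over $X\to WX$ with $W$ unitary gives the representation

$$
d\sigma=e^{\alpha N^2}B\,d\gamma,\qquad B(X)=\int_{U(N)}e^{iN\mu{\rm Tr}(WX+X^\dagger W^\dagger)}dW . \tag{6}
$$

The Brézin–Gross–Witten integral $B$ is real and satisfies $|B|\le1$. It depends only on the $x_i$, so we regard $\sigma$ as a signed measure on either matrices or eigenvalues. Up to a nonzero factor depending on $N$ and $\mu$, one has [12]

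$$
B\propto\frac{\det\big[\lambda_i^kJ_k(2N\mu\lambda_i)\big]_{1\le i\le N,\ 0\le k<N}}{\Delta(x)}, \tag{7}
$$

where $\Delta$ is the Vandermonde determinant.

This is essentially the only real representation. Let $\tau$ be a representation supported in $\mathbb R^N$, and symmetrize $\tau$ and $\sigma$ over permutations and signs. The two measures then have the same moments. They have exponential tails, so they coincide. Thus

$$
\|\tau\|\ge\|\sigma\|\quad\text{for every representation supported in }\mathbb R^N. \tag{8}
$$

From (6) we know only that $1\le\|\sigma\|\le e^{\alpha N^2}$. Both orders of magnitude occur.

**Theorem 1.** *Let $0<\mu^2<1/8$, and fix $n\ge0$ and $m>0$. Let $\mathbb P$ be the probability measure proportional to $D|\sigma|$, with $Y=X^\dagger$ in ${\bf M}$.*

*(a) $\mathbb P(B\le0)=O(e^{-cN})$. Hence the average phase of $\sigma$ is $1-O(e^{-cN})$.*

*(b) Fix $\delta>0$ and a weak neighborhood of $\nu$. With probability $1-O(e^{-cN})$, all $x_i\le a+\delta$ and their empirical measure lies in that neighborhood.*

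*(c) For every nonreal $z$ we have $\mathbb E|g_N(z^2)-g(z^2)|^2=O(N^{-2})$, and the connected two-point function satisfies*

$$
\lim_{N\to\infty}\mathbb E\big[{\rm Tr}(z-{\bf M})^{-1}\,{\rm Tr}(\bar z-{\bf M}^\dagger)^{-1}\big]_c=\partial_z\partial_w\log\frac{g(z^2)-g(w^2)}{z^2-w^2}\bigg|_{w=\bar z}. \tag{9}
$$

The right side of (9) is finite, because $\chi(g(\zeta))=\zeta$ makes $g$ univalent. It has the Brézin–Zee form [3], and it holds inside the islands as well as outside. By (c), dynamical quarks change the normalized resolvent only by $O(1/N)$. By (a), the positive Hermitian ensemble $|\sigma|/\|\sigma\|$ gives each partition function $\langle D\rangle$ with exponentially small relative error.

**Theorem 2.** *Let $\mu^2>1/8$. There are $c,\delta>0$, depending only on $\mu$, such that for large $N$ every representation supported in $\{N^{-1}\sum_i({\rm Im}\,\lambda_i)^2\le\delta^2\}$ has*

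$$
\|\tau\|\ge e^{cN^2}.
$$

*For fixed $n\ge 0$ and $m>0$ and large $N$, every representation supported in $\{|{\rm Im}\,\lambda_i|\le\min(\delta,m/2)\text{ for all }i\}$ has average phase at most $e^{-cN^2/2}$.*

The orbit average in (6) can itself be carried out by a deformation. Let

$$
\omega=(N/\pi)^{N^2}e^{-N{\rm Tr}(X-i\mu)(Y-i\mu)}\,dX\,dY
$$

be the holomorphic Gaussian form. By a *contour* we mean a smooth map $\Phi$ from matrices to pairs $(X,Y)$ that equals $X\mapsto(X,X^\dagger)$ outside a compact set. We do not require it to be an embedding. By Stokes' theorem, $\int\Phi^*(S\omega)=\langle S\rangle$ for every polynomial $S(X,Y)$.

**Theorem 3.** *For $N\ge2$, $\mu>0$ and $\epsilon>0$, there is a contour at every point of which ${\bf M}$ has real spectrum, and for which the eigenvalue distribution $\sigma_\Phi$ of $|\Phi^*\omega|$ satisfies*

$$
\int e^{\sum_i|\lambda_i|}\,d\big|\sigma_\Phi-|\sigma|\big|<\epsilon .
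$$

Take $\epsilon=e^{-N^2}$, and note that $m^{2nN}\le D\le C^Ne^{\sum|\lambda_i|}$. For $\mu^2<1/8$ the average phase on this contour is then $1-O(e^{-cN})$. Parts (b) and (c) of Theorem 1 hold for the normalized weight $D|\Phi^*\omega|$. The contour does not depend on $n$ or $m$.

**4.** In sections 4–6 we assume $\alpha<1/8$. We begin with a criterion for the sign of $B$. Put $\kappa(x)=\sqrt{b-x}$.

**Lemma 1.** *If all $x_i$ lie in $[0,a']$ with $a'<b$, and*

$$
\int_0^{a'}\frac{e^{4N\mu\kappa(x)}}{2\pi(b-x)}\prod_i\left|\frac{\kappa(x)-\kappa(x_i)}{\kappa(x)+\kappa(x_i)}\right|dx<1, \tag{10}
$$

*then $B>0$.*

*Proof.* Condition (10) persists when $\mu$ is decreased with $b$ and the $x_i$ held fixed, and $B=1$ at $\mu=0$. So it suffices to show that (10) excludes $B=0$.

Suppose $B=0$. By (7), some nonzero real combination

$$
F(x)=\sum_{k<N}c_k\lambda^kJ_k(2N\mu\lambda),\qquad x=\lambda^2,
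$$

is divisible, as an entire function of $x$, by $p(x)=\prod_i(x-x_i)$. The function $\Psi=F^2/p$ is then entire, divisible by $p$, and nonnegative on $[a',\infty)$. The asymptotics of $J_k$ give

$$
|\Psi|=O\big(|\lambda|^{-3}e^{4N\mu|{\rm Im}\,\lambda|}\big).
$$

Let $F_+(\lambda)$ be $F$ with each $J_k$ replaced by the Hankel function $H_k^{(1)}$. Then $\lambda F_+F/p$ is analytic in the upper $\lambda$ half-plane, continuous up to the real axis, and $O(|\lambda|^{-2})$. Its integral over the real axis vanishes. Since $F_+(\lambda)-F_+(-\lambda)=2F$ for $\lambda>0$, this says that $\int_0^\infty\Psi\,dx=0$. Therefore

$$
0<\int_b^\infty\Psi\,dx\le\int_0^{a'}|\Psi|\,dx. \tag{11}
$$

Now consider

$$
\Omega(\kappa)=\kappa\,e^{-4N\mu\kappa}\,\Psi(b-\kappa^2)\prod_i\frac{\kappa+\kappa(x_i)}{\kappa-\kappa(x_i)} .
$$

It is analytic and $O(|\kappa|^{-2})$ in ${\rm Re}\,\kappa\ge0$. For $\kappa>0$, Cauchy's formula gives

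$$
|\Omega(\kappa)|\le\frac1{2\pi\kappa}\int_{\mathbb R}|\Omega(i\eta)|\,d\eta=\frac1{2\pi\kappa}\int_b^\infty\Psi\,dx .
$$

Thus $|\Psi(x)|$ is at most $\int_b^\infty\Psi$ times the integrand of (10). This contradicts (11). ∎

When the $x_i$ are distributed according to $\nu$, the integrand of (10) decays at the rate

$$
\Theta(x)=\int\log\left|\frac{\kappa(y)+\kappa(x)}{\kappa(y)-\kappa(x)}\right|d\nu(y)-4\mu\kappa(x).
$$

We now show that this rate is positive for every $\alpha<1/8$.

The function $(g_3-g_2)/\kappa$ is analytic in the upper half-plane. It is bounded near $a$ and $b$, is $O(|\zeta|^{-1/2})$ at $0$, and has modulus $\sim2\mu/|\zeta|$ at infinity. By section 2 its boundary values are real outside $[0,a]$. On $(0,a)$ their imaginary part is ${\rm Im}\,g_1/\kappa$. Hence

$$
\frac{g_3-g_2}{\kappa}(\zeta)=\int\frac{d\nu(y)}{\kappa(y)(\zeta-y)},\qquad\int\frac{d\nu}{\kappa}=2\mu .
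$$

Continued to the upper half-plane, $\Theta$ is the real part of an analytic function. By these two identities, the derivative of that function is

$$
-\frac1{2\kappa(\zeta)}\int\left(\frac{2\kappa(y)}{\zeta-y}-\frac2{\kappa(y)}\right)d\nu(y)=g_2-g_3 .
$$

Since $\Theta(b)=0$, (3) yields

$$
\Theta(x)=\int_x^b{\rm Re}(g_3-g_2)\,dx'>0,\qquad 0\le x<b. \tag{12}
$$

Fix $a'\in(a,b)$. The logarithmic kernel in $\Theta$ is nonnegative, and its potential is continuous. By Dini's theorem, truncating the kernel at a large height changes $\Theta$ by a uniformly small amount on $[0,a']$. The truncated kernel is continuous. So, if the empirical measure is close enough to $\nu$, the integrand of (10) is at most $C\exp(-\frac N2\min_{[0,a']}\Theta)$.

We conclude that *for large $N$, $B>0$ whenever all $x_i\le a'$ and their empirical measure lies in a fixed small neighborhood of $\nu$.* Part (a) of Theorem 1 thus follows from part (b).

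**5.** To prove (b) we must control $|\sigma|$, for which we have no determinantal formulas. We start from those for $\sigma$. At imaginary $\mu$ the same structure describes nonintersecting squared Bessel paths [13]. Define

$$
P_k(x)=\oint_0\frac{dt}{2\pi i\,t}\,e^{N(xt+\frac\alpha{1-t})}\Big(\frac{1-t}t\Big)^k,\qquad
Q_k(y)=\oint_1\frac{N\,ds}{2\pi i\,(s-1)}\,e^{-N(ys+\frac\alpha{1-s})}\Big(\frac s{1-s}\Big)^k,
$$

with small circles around $0$ and $1$. The polynomial $P_k$ has degree $k$. By the generating function of the $J_k$, the $Q_k$ with $k<N$ span the same space as the functions $e^{-Ny}y^{k/2}J_k(2N\mu\sqrt y)$ with $k<N$. Integrating over $x$ and taking the residue at $s=t$ gives

$$
\int_0^\infty P_jQ_k\,dx=\oint_0\Big(\frac t{1-t}\Big)^{k-j}\frac{dt}{2\pi i\,t(1-t)}=\delta_{jk}.
$$

By (6) and (7), the density of $\sigma$ in the $x_i$ is therefore $\det[K(x_i,x_j)]/N!$, where

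$$
K(x,y)=\sum_{k<N}P_k(x)Q_k(y)=\frac N{(2\pi i)^2}\oint_0dt\oint_1ds\,\frac{e^{N(f_x(t)-f_y(s))}}{t-s}. \tag{13}
$$

**Lemma 2.** *For every $\epsilon>0$, all $x\in\mathbb C$ and all $y>0$,*

$$
|K(x,y)|\le C_\epsilon(1+y)\,e^{N(U(x)-V(y)+\epsilon)}. \tag{14}
$$

*For $y$ in a fixed compact subset of $\mathbb C$, $|K(x,y)|\le e^{N(U(x)+C)}$.*

*Proof.* Integrate by parts in (13) with $\partial_t+\partial_s$. This shows that $(x-y)K$ is given by the same integral, with $1/(t-s)$ replaced by

$$
\frac{\chi(t)-\chi(s)}{t-s}=-\frac1{st}+\frac1{(1-t)(1-s)}-\frac{\alpha(2-s-t)}{(1-t)^2(1-s)^2}. \tag{15}
$$

The two contours may now cross. The integrand is regular at $s=0$.

For $t$ we follow the curve of saddle points, as is done for the deformed GUE [14]. Take the arc $t=g_1(x')$, $x_0\le x'\le a$, and its complex conjugate. Along it ${\rm Re}\,t=1-g_3(x')/2$ increases with $x'$, and

$$
\frac{d}{dx'}{\rm Re}f_x(t)=(x-x')\frac{d\,{\rm Re}\,t}{dx'} .
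$$

Hence ${\rm Re}f_x(t)\le U(x)$ for all $x\in[0,a]$. Close the contour to the left along the circle $|t|=L=|g_1(x_0)|$. There ${\rm Re}f_x=x\,{\rm Re}\,t-1-\alpha+O(1/L)$, which exceeds its value at the endpoints by at most $O(1/L)$. For small $x_0$ we obtain a fixed loop, enclosing $0$ but not $1$, on which ${\rm Re}f_x\le U(x)+\epsilon$.

For $s$ we take the circle $s=1-\varrho e^{i\theta}$ through $g_2(y)$. On it,

$$
{\rm Re}f_y(s)=\Big(\frac\alpha\varrho-y\varrho\Big)\cos\theta-\frac12\log(1+\varrho^2-2\varrho\cos\theta)+{\rm const},
$$

which is convex in $\cos\theta$. If $g_2$ is not real, it is an interior critical point of this convex function, and so a minimum. If $g_2$ is real, it lies at $\theta=0$, where the second $\theta$-derivative is $\varrho^2\chi'(g_2)\ge0$. The derivative in $\cos\theta$ is then nonpositive at $\cos\theta=1$, so $g_2$ is again a minimum. In both cases ${\rm Re}f_y\ge V(y)$ on the circle.

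The factor (15), times the length of the circle, is at most $C_\epsilon(\varrho/|s|+1+1/\varrho)$, and $1/\varrho\le C\sqrt{1+y}$. The ratio $\varrho/|s|$ is at most $2$ unless $1/2\le\varrho\le2$. In that case $y$ is bounded, and $1/|s|$ is absorbed by one factor $e^{-f_y(s)}$. After adjusting $\epsilon$, we have the bound (14) for $(x-y)K$ when $x\in[0,a]$.

For a polynomial $q$ of degree at most $N$, the function $\log|q|-NU$ is subharmonic off $[0,a]$ and bounded above at infinity. The bound therefore extends to all $x\in\mathbb C$. The factor $x-y$ is removed by the maximum principle on a small disc around $y$, using the uniform continuity of $U$. The last assertion follows by the same extension from the bound $e^{CN}$ that (13) gives for $x\in[0,a]$. ∎

*The empirical measure.* Let $u_k$ be the orthonormal polynomials for the weight $e^{-N(U+V)}$ on $\mathbb R_+$, and write $K(x,y)=\sum_{k<N}u_k(x)v_k(y)$. By (14) and (4),

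$$
\sum_k\int h^2v_k^2\,e^{N(U+V)}dy=\iint h(y)^2K(x,y)^2\,\frac{e^{N(U+V)(y)}}{e^{N(U+V)(x)}}\,dx\,dy\le e^{o(N)} .
$$

The density of $\sigma$ is $\det[u_k(x_i)]\det[v_k(x_i)]/N!$. Apply the Cauchy–Schwarz inequality to the two determinants, and Hadamard's inequality to the resulting Gram determinant of the $hv_k$. For every set $A$ this gives

$$
\int_AD\,d|\sigma|\le e^{o(N^2)}\,\mathbb Q(A)^{1/2}, \tag{16}
$$

where $\mathbb Q$ is the probability law on $\mathbb R_+^N$ proportional to $\Delta(x)^2\prod_ie^{-N(U+V)(x_i)}$.

We use the standard large deviation bound for such a law [15]. If the potential is continuous and grows faster than logarithmically, the empirical measure leaves a given weak neighborhood of the equilibrium measure with probability $O(e^{-cN^2})$. Here the equilibrium measure is $\nu$, since $2U-(U+V)\le0$ with equality on $[0,a]$. As $\int D\,d|\sigma|\ge m^{2nN}$, (16) transfers this bound to $\mathbb P$.

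The same computation with $h(y)e^{Ny/4}$ in place of $h$ gives $\mathbb E\,e^{N\sum x_i/4}\le e^{CN^2}$. So there is a $C_0$ with $\mathbb P(\sum x_i>C_0N)\le e^{-N^2}$.

*The largest eigenvalue.* Let $\eta=(V-U)(a+\delta)>0$. Consider any sequence of configurations $(x_2,\dots,x_N)$, with $N\to\infty$, whose empirical measures tend to $\nu$ and whose sums are at most $C_0N$. We claim that the conditional probability of $x_1>a+\delta$ is at most $e^{-\eta N+o(N)}$.

The claim suffices. Since the sequence is arbitrary, the bound $e^{-\eta N/2}$ then holds for large $N$, uniformly over such configurations in a fixed neighborhood of $\nu$. A union bound over the $N$ eigenvalues gives (b).

The conditional density is proportional to $h|pF|$, where now $p(x)=\prod_{i\ge2}(x-x_i)$ and $F\neq0$ lies in the span of the $Q_k$. The polynomial satisfies

$$
|p|\le e^{NU+o(N)}\ \text{ uniformly on }\mathbb R_+,\qquad N^{-1}\log|p|\to U\ \text{ in }L^1[0,a+2]. \tag{17}
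$$

The first property follows on compact sets by truncating the logarithm from below. For large $x$ it follows from $|p(x)|\le(x+2C_0)^N$. The second holds because $y\mapsto\log|\cdot-y|$ is continuous into $L^1[0,a+2]$. In both, the bound on $\sum x_i$ controls the large $x_i$.

Normalize $F$ by $\int_0^\infty|F|e^{NU}=1$. Since $F(y)=\int_0^\infty F(x)K(x,y)\,dx$, Lemma 2 gives

$$
|F(y)|\le(1+y)e^{-NV(y)+o(N)}\ \text{ on }\mathbb R_+,\qquad|F|\le e^{CN}\ \text{ on compact subsets of }\mathbb C. \tag{18}
$$

Thus $\int_{a+\delta}^\infty h|pF|\le e^{-\eta N+o(N)}$. It remains to show that $\int_0^\infty|pF|\ge e^{-o(N)}$.

By (18) and the normalization, there is a $y_N\in[0,a+1]$ with $|F(y_N)|e^{NU(y_N)}\ge c$. The function

$$
w_N(\xi)=N^{-1}\log|F(y_N+\xi)/F(y_N)|
$$

is subharmonic, vanishes at $0$, and is at most $C$ on the unit disc. Given $\epsilon>0$, choose $d\le1$ so that $U$ varies by less than $\epsilon$ over distances $d$. We show that the set of $\xi\in[0,d]$ with $w_N(\xi)>-\epsilon$ has length bounded below.

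Suppose instead that this length tends to zero along a subsequence. In the disc of radius $d$ slit along $[0,d]$, let $H(\xi)$ be the harmonic measure of the slit. Harmonic measure on the slit is absolutely continuous with respect to length, so

$$
\limsup w_N(\xi)\le-\epsilon H(\xi)+C(1-H(\xi)).
$$

Since $H\to1$ at $0$, the right side is below $-\epsilon/2$ on a small circle around $0$. By Fatou's lemma this contradicts the sub-mean inequality at $0$.

Together with (17), we obtain $|pF|\ge ce^{-3\epsilon N}$ on a set whose length is bounded below. This proves the claim, and with it parts (a) and (b) of Theorem 1.

**6.** The two-point function follows from a loop equation. Write $\partial_{ik}=\partial/\partial X_{ik}$. Since $W$ is unitary, (6) gives

$$
\sum_k\partial_{ik}\bar\partial_{jk}B=-\alpha N^2\delta_{ij}B. \tag{19}
$$

Fix $\zeta,\tilde\zeta\notin[0,\infty)$. Put $r(x)=1/(\zeta-x)$, and let a tilde denote evaluation at $\tilde\zeta$. Functions of $x$ are applied to $XX^\dagger$, and $[\phi]=N^{-1}{\rm Tr}\,\phi$. Define

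$$
{\cal L}{\cal F}=\alpha g_N{\cal F}+\frac1{N^3}\sum_{ijk}(\partial_{ik}-N\bar X_{ik})(\bar\partial_{jk}-NX_{jk})\,(r_{ij}{\cal F}).
$$

Two integrations by parts and (19) give $\int{\cal LF}\,d\sigma=0$ for the functions ${\cal F}$ used below.

To evaluate ${\cal L}$ we use the identities

$$
\bar\partial_{jk}[\phi]=\frac{(\phi'X)_{jk}}N,\qquad\sum_j\bar\partial_{jk}r_{ij}=Ng_N(rX)_{ik},\qquad\sum_{ik}(\partial_{ik}-N\bar X_{ik})(\phi X)_{ik}=N^2T(\phi),
$$

where

$$
T(\phi)=\frac1{N^2}\sum_{i,j}\frac{x_i\phi(x_i)-x_j\phi(x_j)}{x_i-x_j}-[x\phi]
$$

and diagonal terms are read as derivatives. In particular $T(r)=\zeta g_N^2-\zeta g_N+1$.

Take ${\cal F}=D\psi(\tilde g_N)$ with $\psi$ a polynomial, and put $\ell=h'/h$. The inner operator in ${\cal L}$ produces $D(\phi X)_{ik}$, with

$$
\phi=N(g_N-1)\psi\,r+\psi\,r\ell+N^{-1}\psi'\,r\tilde r^2 .
$$

Applying the outer operator, we find

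$$
\frac{{\cal LF}}D=\Big({\cal P}(\zeta,g_N)+\frac{A_1}N+\frac{A_2}{N^2}\Big)\psi+\frac{A_3}{N^2}\psi'+O(N^{-3}), \tag{20}
$$

uniformly in $X$, where

$$
A_1=(g_N-1)[xr\ell]+T(r\ell),\qquad A_2=[xr^3]+[xr\ell^2],\qquad A_3=(g_N-1)[xr\tilde r^2]+T(r\tilde r^2).
$$

The $A_j$ are bounded, weakly continuous functions of the empirical measure, and $A_1=0$ when $n=0$. Identity (20) holds for every $\alpha$.

By Theorem 1(a), the $\mathbb P$-average of (20) is $O(e^{-cN})$. First choose $\tilde\zeta=\bar\zeta$ and $\psi={\cal P}(\bar\zeta,\cdot)$. This gives

$$
\mathbb E|{\cal P}|^2\le CN^{-1}\,\mathbb E|{\cal P}|+CN^{-2},
$$

so $\mathbb E|{\cal P}|^2=O(N^{-2})$. The root $g$ is simple. By (b), $g_N$ stays within any fixed distance of $g$ outside an event of exponentially small probability. Hence $\mathbb E|g_N-g|^2=O(N^{-2})$.

Next choose $\psi(t)=t-\mathbb E\tilde g_N$, and expand ${\cal P}$ around $g$. The quadratic remainder contributes $O(\mathbb E|g_N-g|^2|\psi|)=o(N^{-2})$. The term with $A_1$ is also $o(N^{-2})$, because $\psi$ is centered and the variance of $A_1$ tends to zero. The term with $A_2$ is $O(N^{-3})$. Therefore

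$$
\partial_g{\cal P}\cdot\lim N^2\,\mathbb E[g_N\tilde g_N]_c=-A_3(\nu).
$$

Using $r\tilde r^2=-\partial_{\tilde\zeta}\frac{r-\tilde r}{\tilde\zeta-\zeta}$, we get

$$
-A_3(\nu)=\partial_{\tilde\zeta}\,\frac{2\zeta g(g-1)-\tilde\zeta\tilde g(g+\tilde g-2)}{\tilde\zeta-\zeta}.
$$

Now subtract the two copies of (2), at $\zeta$ and at $\tilde\zeta$, and use $g'=-g(1-g)^2/\partial_g{\cal P}$. The last fraction becomes

$$
(1-g)^2+\partial_g{\cal P}\cdot\partial_\zeta\log\frac{g-\tilde g}{\zeta-\tilde\zeta}.
$$

The limit of $N^2\mathbb E[g_N\tilde g_N]_c$ is thus $\partial_\zeta\partial_{\tilde\zeta}\log\frac{g-\tilde g}{\zeta-\tilde\zeta}$. This includes $\zeta=\tilde\zeta$, by continuity of $A_3(\nu)$. Setting $\zeta=z^2$ and $\tilde\zeta=\bar z^2$ gives (9) and completes the proof of Theorem 1. ∎

**7.** We turn to the lower bound. The idea is that $|\sigma|$ violates the loop equation only through the zeros of $B$, and that the same zeros make $\|\sigma\|$ grow with $\mu$. Take $n=0$, and let $\mathbb E$ refer to $|\sigma|/\|\sigma\|$.

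The function $B$ depends on $\mu$ only through $\mu X$. Rescaling $X$ in $\|\sigma\|=e^{\alpha N^2}\int|B|d\gamma$ and differentiating, we obtain

$$
\frac d{d\alpha}\log\|\sigma\|=\frac{N^2}\alpha\,{\cal J},\qquad{\cal J}\equiv\mathbb E\,\frac1N{\rm Tr}XX^\dagger-1+\alpha . \tag{21}
$$

We need a matrix form of Kato's inequality [16]. For $B_\epsilon=(B^2+\epsilon^2)^{1/2}$, (19) gives

$$
\sum_k\partial_{ik}\bar\partial_{jk}B_\epsilon+\alpha N^2\frac{B^2}{B_\epsilon}\delta_{ij}=\frac{\epsilon^2}{B_\epsilon^3}\sum_k\partial_{ik}B\;\overline{\partial_{jk}B}\equiv{\cal M}_{ij}.
$$

The matrix ${\cal M}$ is positive semidefinite, so $|\sum_{ij} r_{ij}{\cal M}_{ij}|\le\|r\|\,{\rm Tr}{\cal M}$. Integrating by parts and letting $\epsilon\to0$, we have

$$
\frac{\int{\cal F}\sum_{ij}r_{ij}{\cal M}_{ij}\,d\gamma}{N^3\int|B|\,d\gamma}\to\mathbb E\,{\cal LF},\qquad\frac{\int{\rm Tr}{\cal M}\,d\gamma}{N^3\int|B|\,d\gamma}\to{\cal J}.
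$$

Hence ${\cal J}\ge0$ and $|\mathbb E\,{\cal LF}|\le{\cal J}\sup(\|r\|\,|{\cal F}|)$. Use (20) with $\tilde\zeta=\zeta\in[-2,-1]$ and $\psi={\cal P}(\zeta,\cdot)$. This gives

$$
\mathbb E\int_{-2}^{-1}{\cal P}(\zeta,g_N(\zeta))^2\,d\zeta\le C({\cal J}+N^{-2}), \tag{22}
$$

uniformly for bounded $\alpha$.

For $\alpha>1/8$, no positive measure $\rho$ on $[0,\infty)$ of mass at most one has a Stieltjes transform that solves (2) on $[-2,-1]$. Such a transform would solve (2) everywhere and would be the root that vanishes at infinity. But $\chi$ now maps $(0,1)$ onto $\mathbb R$ with no critical point. This root therefore continues analytically, with real values, from $+\infty$ along the whole real axis. Stieltjes inversion gives $\rho=0$, and $g=0$ does not solve (2).

The set of these measures is vaguely compact. The integral in (22) is therefore bounded below by a positive constant, uniformly over all configurations and over $\alpha$ in compact subsets of $(1/8,\infty)$. On such subsets ${\cal J}\ge c$ for large $N$. Integrating (21) and using $\|\sigma\|\ge1$, we conclude that

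$$
\|\sigma\|\ge e^{c(\alpha)N^2}\qquad\text{for }\alpha>1/8\text{ and large }N. \tag{23}
$$

By (8), the same bound holds for all real representations.

To allow complex eigenvalues, choose $s>0$ with $\alpha'=\alpha/(1+s)>1/8$. For a symmetric polynomial $S$ of the eigenvalues, put

$$
S_s(X,Y)=\int S\Big(\frac{(X+\sqrt sR')(Y+\sqrt sR'^\dagger)}{1+s}\Big)d\gamma(R').
$$

Then $\langle S_s\rangle_\alpha=\langle S\rangle_{\alpha'}$. The polynomial $S_s$ is invariant under $(X,Y)\to(L_1XL_2^{-1},L_2YL_1^{-1})$ for unitary $L_1,L_2$, and hence for all invertible ones. So $S_s(X,Y)=S_s(XY,1)$ is a symmetric polynomial in the $x_i$. With $\Lambda={\rm diag}(\lambda_i)$, any representation $\tau$ at $\alpha$ therefore satisfies

$$
\langle S\rangle_{\alpha'}=\int S_s(\Lambda,\Lambda)\,d\tau=\Big(\frac N{\pi s}\Big)^{N^2}\iint S\Big(\frac{XX^\dagger}{1+s}\Big)e^{-\frac Ns{\rm Tr}(X-\Lambda)(X^\dagger-\Lambda)}dX\,d\tau .
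$$

The formula used for $S_s(\Lambda,\Lambda)$ is a translation for real $\Lambda$, and extends by analyticity.

The right side defines a real representation at $\alpha'$. Its Gaussian kernel has total variation $\exp(\frac Ns\sum({\rm Im}\lambda_i)^2)$ and preserves exponential tails. Under the hypothesis of Theorem 2, (8) and (23) thus give

$$
e^{\delta^2N^2/s}\,\|\tau\|\ge e^{c(\alpha')N^2}.
$$

The choice $\delta^2=s\,c(\alpha')/2$ proves the first assertion.

For the second, note that $|D|\ge(m/2)^{2nN}$ in the strip. Also

$$
\Big|\int D\,d\tau\Big|=|\langle D\rangle|\le\big\langle(m^2+(\|R\|+\mu)^2)^{nN}\big\rangle\le e^{CN},
$$

by the Gaussian tail of $\|R\|$. This proves Theorem 2. ∎

**8.** It remains to build the contour. We subtract functions of zero mean from the weight, which is the control variate idea of [17]. Here the subtraction is generated by the Jacobian of a complex gauge rotation.

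Let $E={\rm diag}(1,0,\dots,0)$, and let ${\cal H}$ be the set of positive definite matrices $H$ with $H_{12}>0$. By polar decomposition, the formulas

$$
X=e^{i\varphi E}WHe^{-i\varphi E},\qquad Y=e^{i\varphi E}HW^{-1}e^{-i\varphi E} \tag{24}
$$

give coordinates $(\varphi,W,H)\in S^1\times U(N)\times{\cal H}$ on an open subset of full measure in $\{Y=X^\dagger\}$. They also make sense for complex $\varphi$ and $W\in GL(N,\mathbb C)$. The matrix $YX$ remains similar to $H^2$, so the spectrum of ${\bf M}$ remains real. In these variables

$$
\omega=w_H(W)\,\frac{d\varphi}{2\pi}\wedge dW\wedge d\rho(H),\qquad w_H(W)=e^{iN\mu{\rm Tr}H(W+W^{-1})}.
$$

Here $dW$ is the holomorphic Haar form, and $\rho$ is $e^{\alpha N^2}$ times the law of $H$ under $\gamma$. The formula holds for real $\varphi$ and unitary $W$ by the invariance of $\gamma$, and in general by analyticity. The Haar mean of $w_H$ is $B(H)$.

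Consider the functions $\phi(W)=(\pi(u)v_0,\pi(W)v)$. Here $\pi$ is a nontrivial irreducible representation of $U(N)$, $v_0$ is its highest weight vector, $u$ is unitary, and $v$ is arbitrary. They extend holomorphically to $GL(N,\mathbb C)$. By the Peter–Weyl theorem they span a dense subspace of the functions of zero mean. We can therefore choose finitely many $\phi_j$, and coefficients $c_j\in C_c^\infty({\cal H})$, $j\ge1$, such that

$$
\int e^{{\rm Tr}H}\Big|w_H(W)-\sum_jc_j(H)\phi_j(W)-B(H)\Big|\,dW\,d\rho<\frac\epsilon2. \tag{25}
$$

The highest weights are nonzero. So for any $\epsilon_j>0$ there is a Hermitian $Z_j$, of the form $u\,({\rm diagonal})\,u^{-1}$, with

$$
\phi_j(e^{Z_j}W)=\epsilon_j\,\phi_j(W).
$$

Choose smooth functions $\beta_0,\beta_1,\ldots\ge0$ of $\varphi$, with mean one and disjoint supports. The primitives $I_j(\varphi)=\int_0^\varphi(\beta_j-1)$ are periodic. Let $Z(\varphi)$ be a smooth periodic matrix function, equal to $0$ on the support of $\beta_0$ and to $Z_j$ on that of $\beta_j$. Choose $\theta_1,\theta_2\in C_c^\infty({\cal H})$ with values in $[0,1]$, such that $\theta_1=1$ on the supports of the $c_j$ and $\theta_2=1$ on the support of $\theta_1$.

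We define $\Phi$ by inserting in (24)

$$
\hat W=e^{\theta_1Z(\varphi)}W,\qquad\hat\varphi=\varphi+\theta_2I_0+\sum_{j\ge1}(I_j-I_0)\,\frac{c_j\,\phi_j(\hat W)}{w_H(\hat W)},
$$

with $H$ unchanged. This is smooth because $w_H$ has no zeros. It is the identity outside a compact subset of the coordinate patch, so it defines a contour.

Derivatives with respect to $H$ drop out of $\Phi^*\omega$, since $d\rho$ has top degree in $H$. So does the holomorphic dependence of $\hat\varphi$ on $\hat W$. Invariance of the Haar form gives $d\varphi\wedge d\hat W\wedge d\rho=d\varphi\wedge dW\wedge d\rho$. The new weight is therefore

$$
\hat\beta\,w_H(\hat W)+\sum_{j\ge1}(\beta_j-\beta_0)\,c_j\phi_j(\hat W),\qquad\hat\beta=1-\theta_2+\theta_2\beta_0 .
$$

Wherever $\hat\beta\ne0$ we have $\hat W=W$, and $\beta_0c_j=\hat\beta c_j$ everywhere. The weight thus equals

$$
\hat\beta\Big(w_H(W)-\sum_jc_j\phi_j(W)\Big)+\sum_j\epsilon_j\beta_jc_j\phi_j(W).
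$$

Take the $\epsilon_j$ small. By (25), the weight then differs from $\hat\beta B(H)$ by less than $\epsilon$ in the $L^1$ norm weighted by $e^{{\rm Tr}H}$. Since $\hat\beta\ge0$ has mean one in $\varphi$, the eigenvalue distribution of $\hat\beta|B|$ is $|\sigma|$. This proves Theorem 3. ∎

**9.** We have shown that $\mu^2=1/8$, the point where the branch points of Pastur's equation collide, is the exact threshold for a real Dirac spectrum without a sign problem. Below it, the islands and the divergent two-point function found in [2] depend on the choice of contour. There is another contour on which the spectrum collapses to the mean-field cut, the condensate is nonzero, and quark loops change the resolvent only by $O(1/N)$. Above it, every representation supported close enough to the real axis has total variation at least $e^{cN^2}$. The order $N^2$ is optimal, since $\|\sigma\|\le e^{\mu^2N^2}$.

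We have not decided the case $\mu^2=1/8$ itself. The contour of section 8 is an existence result with no bound on its complexity, although its limiting eigenvalue weight is the explicit expression (6)–(7). Its construction starts from a translation of the gauge field that has no counterpart for $SU(3)$ links [7], so we make no claim about lattice QCD.
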